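\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exactly Unbiased Nonnegative Mechanisms for Linearly Constrained Queries Bounded Away from Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the differentially private release of a vector that must be nonnegative and satisfy a given system of linear equations. Bias is known to be unavoidable when entries can vanish. We show that it can be confined to a boundary layer whose width depends neither on the dimension nor on the equations. For a query of $\ell_1$ sensitivity $\Delta$ and any $c>\Delta/\varepsilon$, we construct an $\varepsilon$-differentially private mechanism that always satisfies the constraints and is exactly unbiased whenever every true entry is at least $c$. No smaller multiple of $\Delta/\varepsilon$ suffices in general. If the entries are publicly known to be at least $r\Delta/\varepsilon$, with $r\geq2$, the covariance can be kept within a factor $(1+2/r^2)^2$ of that of the projected Laplace mechanism, which ignores nonnegativity. For strictly positive queries we also give a Gaussian counterpart satisfying concentrated differential privacy. Finally, we consider strictly positive queries that obey $k$ homogeneous equations and whose entries change by a factor of at most $e^K$ between adjacent databases. These can be released without bias when $\varepsilon>(2k+1)K$, and the constant $2k+1$ is optimal in the worst case as $K\to0$.
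\end{abstract}

\section{Introduction}
\label{sec:intro}

Differential privacy \cite{DMNS,DworkRoth} is now a standard framework for publishing statistics computed from personal data. Its basic tools, the Laplace and Gaussian mechanisms, add noise of mean zero. This matters to users of the data. When many published values are added together, independent unbiased errors largely cancel, while systematic errors accumulate.

In many applications the output must also be a possible value of the query. A census table has nonnegative entries, its counts add up along a geographical hierarchy, and certain totals are published exactly \cite{TopDown}. The flows in a transportation network, like the variables of other positive systems \cite{RanVal}, are nonnegative and obey conservation laws. In both cases the output has to lie in a polyhedron $P=\{y\geq0: Ay=a\}$, often of very high dimension.

The two usual ways of enforcing such constraints are to move the noisy answer into $P$, and to condition on its lying in $P$. For an interval, these are the boundary inflated truncation and truncation of Liu \cite{Liu}. McGlinchey and Mason \cite{MM} studied general versions of both, called post-processing and restriction, for a single nonnegative query. They proved that every nonnegative square-integrable post-processing of the Laplace mechanism has positive worst case bias, and that restricting an unbiased mechanism with an everywhere positive density introduces bias at every query value. They also observed that the multiplicative mechanism of \cite{LeNy} has infinite mean unless its relative sensitivity $K$ is less than $\varepsilon$. In higher dimensions, Zhu, Van Hentenryck and Fioretto \cite{Zhu} traced the bias of projection to the nonnegativity constraints, and Gong and Meng \cite{GongMeng} analysed the privacy of conditioning. Abowd et al.\ \cite{Abowd} showed that a nonnegative, consistent release of $N$ counts and their sum must have error of order $(\log N)/\varepsilon$ on some databases.

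The known unbiased mechanisms handle only part of the problem. Linear equations alone can be enforced without bias \cite{GGY}, even with integer outputs \cite{DGGY}, but the results may be negative. The Dirichlet mechanism \cite{Gohari} is unbiased and nonnegative. It is specific to the simplex, and gives approximate differential privacy for inputs away from the boundary.

We ask how close to the boundary a table must be for bias to be inevitable. Laplace noise on $N$ entries is unlikely to produce a negative value only if the entries are of order $(\log N)/\varepsilon$, and even then the usual methods leave some bias. Correcting the entries one at a time destroys the equations. One might therefore expect the answer to depend on $N$ and on the conditioning of $A$. We show that there is a threshold depending on neither.

\medskip
\noindent\emph{Summary of Contributions}
\medskip

In Section \ref{sec:restrict} we show how to restrict independent noise variables to a subspace without changing their means. It suffices to multiply the restricted density by an explicit determinant (Theorem \ref{thm:identity}).

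Our main result, Theorem \ref{thm:main}, applies this to the Laplace mechanism. It has the following consequences for a query with values in $P$ and $\ell_1$ sensitivity $\Delta$, provided $P$ contains a strictly positive vector.
\begin{itemize}
\item For every $c>\Delta/\varepsilon$ there is a $P$-valued mechanism that is $\varepsilon$-differentially private on all databases and exactly unbiased on those whose entries are all at least $c$. The coefficient $1$ of $\Delta/\varepsilon$ cannot be reduced in general (Corollary \ref{cor:layer}).
\item If the entries are always at least $r\Delta/\varepsilon$, with $r\geq 2$, nonnegativity is almost free. An unbiased $P$-valued mechanism has covariance at most $(1+2/r^2)^2$ times that of the projected Laplace mechanism (Corollary \ref{cor:floor}).
\item With no lower bound on the entries, the same covariance is attained by an unbiased estimator that is a public affine function of a $P$-valued release (Corollary \ref{cor:pad}).
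\end{itemize}
To our knowledge, no earlier mechanism combines pure differential privacy, nonnegativity, arbitrary linear equations and exact unbiasedness above a threshold independent of the dimension.

Section \ref{sec:other} treats the other two methods discussed in \cite{MM}, for strictly positive queries. Theorem \ref{thm:gauss} gives an unbiased form of boundary inflated truncation for the Gaussian mechanism. Theorem \ref{thm:mult} shows that under $k$ conservation laws the condition $\varepsilon>K$ for multiplicative mechanisms becomes $\varepsilon>(2k+1)K$, with a constant that is sharp in the worst case for small $K$.

Several of our tools come from outside privacy. The mean identity in Theorem \ref{thm:identity} is a continuous analogue of identities for two-point distributions, due to Sampford \cite{Sampford} for a single sum and to Niazadeh, Paes Leme and Schneider \cite{NPS} for general equations. We express it through the zero bias transformation of Goldstein and Reinert \cite{GR}, and bound the error by Stein's method. Section \ref{sec:other} uses the integration by parts behind the conjugate priors of Diaconis and Ylvisaker \cite{DY}, and Warren's barycentric coordinates \cite{Warren}.

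\section{Background and Notation}
\label{sec:bkgd}

Let $D$ be a set of databases with a symmetric adjacency relation $\sim$. A \textbf{query} is a map $Q:D\to\R^N$, and a \textbf{mechanism} is a family $\{X_d:d\in D\}$ of random vectors. The mechanism is \textbf{unbiased} at $d$ if $\E[X_d]=Q(d)$. It is $\varepsilon$-differentially private if
\[\mathbb{P}(X_d\in S)\leq e^{\varepsilon}\,\mathbb{P}(X_{d'}\in S)\]
for all $d\sim d'$ and all Borel sets $S$. It satisfies $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) \cite{BS} if, for all $d\sim d'$, the log-likelihood ratio $\ell$ of $X_d$ to $X_{d'}$ satisfies $\E[e^{s\ell(X_d)}]\leq e^{s(s+1)\rho}$ for all $s>0$.

We call a vector \emph{positive} if all its entries are strictly positive. The \textbf{sensitivities} of $Q$ are
\[\Delta_p=\sup_{d\sim d'}\|Q(d)-Q(d')\|_p,\qquad K_p=\sup_{d\sim d'}\|\log Q(d)-\log Q(d')\|_p,\]
where the second is defined for positive queries and the logarithm acts entrywise. We write $\Delta=\Delta_1$. Sensitivities appearing in a statement are assumed finite and nonzero.

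Throughout, $A$ is a real $k\times N$ matrix of rank $k$, where $0\leq k<N$, and $a\in\R^k$. Both are public. We set
\[V=\ker A,\qquad H=\{y:Ay=a\},\qquad P=H\cap[0,\infty)^N,\qquad P_c=H\cap[c,\infty)^N.\]
\emph{We always assume that $P$ contains a positive vector.} This can be arranged by deleting the coordinates that vanish on all of $P$. Further linear inequalities can be included by adding their slack variables to the query.

The orthogonal projection onto $V$ is $\Pi$, and $\preceq$ is the positive semidefinite order. The matrix $A_B$ consists of the columns of $A$ indexed by $B$, and an empty determinant equals $1$. Integrals over an affine subspace, or over a cone, use Lebesgue measure of the corresponding dimension.

We write $L_b$ for a Laplace random variable with density $f(t)=\frac1{2b}e^{-|t|/b}$. Our benchmark is the \emph{projected Laplace mechanism}. It adds independent copies of $L_{\Delta/\varepsilon}$ to the entries of $Q(d)\in P$ and projects orthogonally onto $H$. This is $\varepsilon$-differentially private and unbiased, with covariance $2(\Delta/\varepsilon)^2\Pi$, but its output may have negative entries.

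The basic obstruction to nonnegativity is the following, which underlies the argument for post-processing in \cite{MM}.

\begin{proposition}\label{prop:nec}
If a nonnegative $\varepsilon$-differentially private mechanism is unbiased at two adjacent databases $d,d'$, then $Q_i(d)\leq e^{\varepsilon}Q_i(d')$ for every $i$.
\end{proposition}
\begin{proof}
Integrate $\mathbb{P}(X_{d,i}>t)\leq e^{\varepsilon}\mathbb{P}(X_{d',i}>t)$ over $t>0$.
\end{proof}

\section{Bias and restriction to a subspace}
\label{sec:restrict}

Conditioning independent variables of mean zero on the event $Az=0$ usually changes their means. In this section we describe a correction that prevents this.

\begin{definition}
A \emph{centred weight} is a Borel function $g:\R\to[0,\infty)$ such that $\int tg(t)\,dt=0$ and $g(t)\leq Ce^{-|t|/C}$ for some $C>0$. Its \emph{profile} is $G(t)=\int_t^\infty sg(s)\,ds$.
\end{definition}

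The profile is nonnegative and Lipschitz, decays exponentially in both directions, and satisfies $G'(t)=-tg(t)$ almost everywhere. Up to normalisation it is the zero bias density of \cite{GR}.

Given centred weights $g_1,\dots,g_N$ with profiles $G_1,\dots,G_N$, and a set $S\subseteq\{1,\dots,N\}$, put
\begin{equation}\label{eq:w}
W_S(z)=\prod_{i\in S}G_i(z_i)\prod_{i\notin S}g_i(z_i),\qquad
w(z)=\sum_{|B|=k}\det(A_B)^2\,W_B(z).
\end{equation}
At points where every $g_i(z_i)$ is positive, the Cauchy--Binet formula gives
\begin{equation}\label{eq:det}
w(z)=\det(ATA^{\top})\prod_{i=1}^Ng_i(z_i),\qquad T=\operatorname{diag}\left(\frac{G_i(z_i)}{g_i(z_i)}\right).
\end{equation}
Thus $w$, viewed on $V$, is the ordinary restricted density multiplied by a determinant.

\begin{theorem}\label{thm:identity}
For any centred weights, $\int_Vz\,w(z)\,dz=0$.

Suppose in addition that $G_i\leq\tau g_i$ for all $i$, where $\tau:\R\to[0,\infty)$ is continuous. Then for every $u\notin V^{\perp}$ and every nondecreasing Lipschitz function $\psi$,
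\begin{equation}\label{eq:stein}
\int_V\ip uz\,\psi(\ip uz)\,w(z)\,dz\leq\int_V\psi'(\ip uz)\sum_{i=1}^Nu_i^2\tau(z_i)\,w(z)\,dz.
\end{equation}
\end{theorem}
\begin{proof}
Let $A^u$ be the matrix obtained by appending the row $u^\top$ to $A$. For each set $J$ of $k+1$ indices, define $\zeta_J\in\R^N$ by
\[\ip{\zeta_J}{u}=\det(A^u_J)\qquad\text{for all }u\in\R^N.\]
This determinant vanishes when $u$ is a row of $A$, so $\zeta_J\in V$. Expanding along the last row shows that $\zeta_J$ is supported on $J$, and that $\zeta_{J,j}=\pm\det(A_{J\setminus j})$ for $j\in J$.

We claim that for every set $B$ of size $k$ and every $z\in V$,
\begin{equation}\label{eq:cramer}
\sum_{j\notin B}z_j\,\zeta_{B\cup j,j}\,\zeta_{B\cup j}=\det(A_B)^2z.
\end{equation}
If $\det(A_B)=0$, both sides vanish. Otherwise a vector of $V$ is determined by its coordinates outside $B$. Both sides lie in $V$ and have $j$th coordinate $\det(A_B)^2z_j$ for each $j\notin B$, so they agree.

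On a line parallel to $\zeta_J$, the factors $g_i(z_i)$ with $i\notin J$ are constant. Hence $W_J$ is Lipschitz on each such line, and its derivative in the direction $\zeta_J$ is, almost everywhere,
\[\partial_{\zeta_J}W_J=-\sum_{j\in J}\zeta_{J,j}\,z_j\,W_{J\setminus j}.\]
Multiply by $\zeta_J$, sum over $J$ and collect the terms with $J\setminus j=B$. By \eqref{eq:cramer},
\[\sum_{|J|=k+1}\zeta_J\,\partial_{\zeta_J}W_J(z)=-z\,w(z)\qquad\text{for almost every }z\in V.\]
Now take the inner product with $u$, multiply by $\psi(\ip uz)$, and integrate each term by parts along the lines parallel to $\zeta_J$. There are no boundary terms because $W_J$ decays exponentially. For every Lipschitz $\psi$ and every $u\notin V^\perp$, this gives
\begin{equation}\label{eq:ibp}
\int_V\ip uz\,\psi(\ip uz)\,w\,dz=\int_V\psi'(\ip uz)\sum_{|J|=k+1}\ip{\zeta_J}u^2\,W_J\,dz.
\end{equation}
Choosing $\psi=1$ proves the first assertion.

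For the second, if $g_i(z_i)=0$ for some $i$, then $G_i(z_i)=0$ and every $W_S(z)$ vanishes. At any other point, the Cauchy--Binet formula and Fischer's determinant inequality give
\[\sum_J\ip{\zeta_J}u^2W_J=\det\big(A^uT(A^u)^\top\big)\prod_ig_i(z_i)\leq(u^\top Tu)\det(ATA^\top)\prod_ig_i(z_i).\]
The right side is at most $w\sum_iu_i^2\tau(z_i)$. As $\psi'\geq0$, \eqref{eq:stein} follows from \eqref{eq:ibp}.
\end{proof}

The usual analysis of restriction doubles the privacy parameter, because the normalising constant depends on the data. The next lemma will allow us to avoid this. It shows that when one profile is lowered, the total mass of $w$ grows by no greater a factor than the mass of that one weight.

\begin{lemma}\label{lem:norm}
Fix all the weights except $g_i$. Let $g,\tilde g$ be two choices for $g_i$, with $\int\tilde g>0$, whose profiles satisfy $G\leq\tilde G$ and $G(0)=\tilde G(0)$. Let $Z,\tilde Z$ be the corresponding values of $\int_Vw$. Then
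\[\tilde Z\leq Z\leq\frac{\int g}{\int\tilde g}\,\tilde Z.\]
\end{lemma}
\begin{proof}
Separate the terms of \eqref{eq:w} according to whether $i\in B$, and write
\[w(z)=g_i(z_i)\alpha(z)+G_i(z_i)\beta(z).\]
Here $\alpha,\beta\geq0$ do not involve the $i$th weight. Note also that $\sum_J\zeta_{J,i}^2W_J=G_i(z_i)\alpha(z)$.

If $z_i=0$ throughout $V$, then $\det(A_B)=\pm\zeta_{B\cup i,i}=0$ whenever $i\notin B$. In this case $\alpha=0$ and $Z=\tilde Z$, and the result follows because $\int g\geq\int\tilde g$ by \eqref{eq:mass} below.

Otherwise, let $\bar\alpha(t)$ and $\bar\beta(t)$ be the densities of the images of $\alpha\,dz$ and $\beta\,dz$ under $z\mapsto z_i$. They are bounded, since they are integrals over parallel affine subspaces of functions that decay exponentially in the other coordinates. Apply \eqref{eq:ibp} with $u=e_i$ and the auxiliary choice $g_i(t)=G_i(t)=e^{-t^2/2}$. In the sense of distributions, it says that
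\[(e^{-t^2/2}\bar\alpha)'=-te^{-t^2/2}(\bar\alpha+\bar\beta),\qquad\text{that is,}\qquad\bar\alpha'(t)=-t\bar\beta(t).\]
We may therefore take $\bar\alpha$ to be locally Lipschitz, with $0\leq\bar\alpha\leq\bar\alpha(0)$.

If $\Theta$ is locally Lipschitz and $\Theta'(t)=-t\theta(t)$ with $\theta\geq0$, then Tonelli's theorem gives
\begin{equation}\label{eq:mass}
\int_\R\theta(t)\,dt=\int_\R\frac{\Theta(0)-\Theta(t)}{t^2}\,dt.
\end{equation}
This applies to $\Theta=G$ with $\theta=g$. It also applies to $\Theta=G\bar\alpha$ with $\theta=g\bar\alpha+G\bar\beta$, whose integral is $Z$. The same holds for $\tilde g$. Hence
\[0\leq Z-\tilde Z=\int\frac{(\tilde G-G)\bar\alpha}{t^2}\,dt\leq\bar\alpha(0)\Big(\int g-\int\tilde g\Big)\]
and
\[\tilde Z=\int\frac{\tilde G(0)\bar\alpha(0)-\tilde G\bar\alpha}{t^2}\,dt\geq\bar\alpha(0)\int\tilde g.\]
Together these inequalities give the result.
\end{proof}

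\section{Bias is avoidable away from the boundary}
\label{sec:laplace}

\subsection{A corrected restriction of the Laplace mechanism}

Fix a scale $b>0$ and numbers $0<\gamma<c$. The Laplace density $f$ is a centred weight, with profile
\[F(t)=\tau(t)f(t),\qquad\tau(t)=b^2+b|t|.\]
We enforce nonnegativity by cutting off the profile, rather than the density. Put $\eta=c-\gamma$, and let
\[\chi(y)=\min\{\max\{y/\eta,0\},1\},\qquad\chi'=\eta^{-1}\mathbf 1_{(0,\eta)}.\]
For $x\geq c$, define
\begin{equation}\label{eq:gx}
G_x(t)=F(t)\chi(x+t),\qquad g_x(t)=f(t)\chi(x+t)+\frac{F(t)}{|t|}\chi'(x+t).
\end{equation}
The last term is present only when $-x<t<\eta-x$, and there $t<-\gamma$. It follows that $G_x'=-tg_x$ almost everywhere, and that $g_x$ is a centred weight with profile $G_x$. Moreover $G_x\leq\tau g_x$, and both functions are positive exactly when $x+t>0$.

For $q\in[c,\infty)^N$, let $w_q$ be the function \eqref{eq:w} built from $g_{q_1},\dots,g_{q_N}$. Let $Y_q$ be a random vector in $H$ with density
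\begin{equation}\label{eq:mech}
p_q(y)=\frac{w_q(y-q)}{Z(q)},\qquad Z(q)=\int_Hw_q(y-q)\,dy.
\end{equation}
The numerator is nonzero exactly at the positive vectors of $H$. Thus $0<Z(q)<\infty$, and $Y_q$ takes values in $P$. The definition does not require $q\in H$.

\begin{theorem}\label{thm:main}
Let $\kappa=\dfrac{b}{\gamma(\gamma+b)}$. The $P$-valued family \eqref{eq:mech} has the following properties.
\begin{enumerate}
\item[(i)] If $q\in P_c$, then $\E[Y_q]=q$.
\item[(ii)] If $q\in P_c$, then $\Cov(Y_q)\preceq2b^2\Pi$. Also, $\E[\phi(Y_{q,i}-q_i)]\leq\E[\phi(L_b)]$ for every $i$ and every convex $\phi:\R\to\R$.
\item[(iii)] If $q,q'\in P_c$, then $p_q\leq\exp\big((\tfrac1b+\kappa)\|q-q'\|_1\big)\,p_{q'}$.
\item[(iv)] If $q,q'\in[c,\infty)^N$, then $p_q\leq\exp\big((\tfrac2b+\kappa)\|q-q'\|_1\big)\,p_{q'}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Bias.} For $q\in P_c$, the error $Y_q-q$ has density proportional to $w_q$ on $V$. So (i) follows from Theorem \ref{thm:identity}.

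\emph{Error.} Let $X_i=Y_{q,i}-q_i$. Both $X_i$ and $L_b$ have mean zero. By the standard criterion for the convex order, the second claim in (ii) follows once we show that
\begin{equation}\label{eq:cx}
\E[(X_i-r)_+]\leq m_r:=\E[(L_b-r)_+]\qquad\text{for all }r\in\R.
\end{equation}
If $e_i\in V^\perp$, then $X_i=0$ and this is Jensen's inequality. Otherwise, let $\Lambda$ be the distribution function of $L_b$ and set
\[\psi(t)=\begin{cases}
m_r\,\Lambda(t)/F(t)&\text{if }t\leq r,\\
1-(r+m_r)(1-\Lambda(t))/F(t)&\text{if }t\geq r.
\end{cases}\]
The two formulae agree at $r$, because $m_r=F(r)-r(1-\Lambda(r))$. We have $r+m_r=\E[\max\{L_b,r\}]\geq0$, and
\[\Big(\frac{\Lambda}F\Big)'=\frac{f(t)\,\E[(t-L_b)_+]}{F(t)^2},\qquad
-\Big(\frac{1-\Lambda}F\Big)'=\frac{f(t)\,\E[(L_b-t)_+]}{F(t)^2}.\]
These expressions are nonnegative, and bounded for $t\leq r$ and $t\geq r$ respectively. Hence $\psi$ is nondecreasing and Lipschitz. Differentiating gives $(F\psi)'=(m_r-(t-r)_+)f$, or equivalently
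\[t\psi(t)-\tau(t)\psi'(t)=(t-r)_+-m_r.\]
Thus \eqref{eq:stein} with $u=e_i$ is exactly \eqref{eq:cx}.

Since $\tau$ is convex, it follows that $\E[\tau(X_i)]\leq\E[\tau(L_b)]=2b^2$. Taking $\psi(t)=t$ in \eqref{eq:stein} now gives $\E[\ip u{Y_q-q}^2]\leq2b^2\|u\|_2^2$. The left side is unchanged when $u$ is replaced by $\Pi u$, which completes (ii).

\emph{Privacy.} Fix $y>0$ and consider the dependence of the factors on $x\geq c$. We have
\[\frac{\partial}{\partial x}\log G_x(y-x)=\frac{y-x}{\tau(y-x)}\in\Big[-\frac1b,\frac1b\Big]\]
and
\[g_x(y-x)=f(y-x)\left[\chi(y)+\chi'(y)\Big(b+\frac{b^2}{x-y}\Big)\right].\]
When $\chi'(y)\neq0$ we have $x-y\geq\gamma$. The logarithmic derivative of $b+b^2/s$ is $-b/(s(s+b))$, so that of the bracket lies in $[-\kappa,0]$. Both factors therefore have logarithmic derivative in $[-\frac1b-\kappa,\frac1b]$.

Let $\delta_+$ and $\delta_-$ be the $\ell_1$ norms of the positive and negative parts of $q-q'$, and let $\delta=\delta_++\delta_-$. Each term of \eqref{eq:w} has a nonnegative coefficient and one factor for each coordinate. Hence, for every positive $y\in H$,
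\begin{equation}\label{eq:ratio}
-\frac\delta b-\kappa\delta_+\leq\log\frac{w_q(y-q)}{w_{q'}(y-q')}\leq\frac\delta b+\kappa\delta_-.
\end{equation}
The lower bound implies $\log(Z(q')/Z(q))\leq\delta/b+\kappa\delta_+$. Adding the upper bound proves (iv).

For (iii), we need the sharper estimate
\begin{equation}\label{eq:Z}
\log\frac{Z(q')}{Z(q)}\leq\kappa\delta_+\qquad\text{for }q,q'\in P_c.
\end{equation}
Let $M(x)=\int g_x$. The function $\chi$ is the average of the indicators $\mathbf 1_{(\theta,\infty)}$ over $\theta\in[0,\eta]$. So \eqref{eq:mass} gives
\[M(x)=\frac1\eta\int_0^\eta\left(1+\int_{x-\theta}^\infty\frac{F(t)}{t^2}\,dt\right)d\theta
=\frac1\eta\int_0^\eta\mu\Big(\frac{x-\theta}b\Big)d\theta,\qquad\mu(s)=1+\frac{e^{-s}}{2s}.\]
As $(1+s)^2\leq1+2se^s$ for $s>0$,
\[0\leq-\frac{\mu'(s)}{\mu(s)}=\frac{1+s}{s(1+2se^s)}\leq\frac1{s(1+s)}.\]
Since $x-\theta\geq\gamma$, we conclude that $-\kappa\leq(\log M)'\leq0$ on $[c,\infty)$.

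For $q,q'\in P_c$ we have $Z(q)=\int_Vw_q$ and $Z(q')=\int_Vw_{q'}$. Pass from the first integral to the second by changing one weight at a time. The profile $G_x$ increases with $x$, and $G_x(0)=F(0)$ for all $x\geq c$, so Lemma \ref{lem:norm} applies at every step. If $q_i'\geq q_i$, the step does not increase the integral. If $q_i'<q_i$, it multiplies the integral by at most $M(q_i')/M(q_i)\leq e^{\kappa(q_i-q_i')}$. This proves \eqref{eq:Z}, which together with \eqref{eq:ratio} gives (iii).
\end{proof}

\subsection{Consequences for constrained queries}

We first consider queries that may take any value in $P$.

\begin{corollary}\label{cor:layer}
Let $Q:D\to P$ and $c>\Delta/\varepsilon$. There is a $P$-valued mechanism that is $\varepsilon$-differentially private on all of $D$ and unbiased at every $d$ with $Q(d)\in P_c$. For $c=3\Delta/\varepsilon$, it can be chosen to have covariance at most $18(\Delta/\varepsilon)^2\Pi$ at these databases.

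For any fixed $r<1$, the first assertion fails with $c=r\Delta/\varepsilon$ for some query and some $\varepsilon$.
\end{corollary}
\begin{proof}
Release $Y_q$, where $q_i=\max\{Q_i(d),c\}$. This modification of the query does not increase its $\ell_1$ sensitivity. By Theorem \ref{thm:main}(iv), the mechanism is $\Delta(2/b+\kappa)$-differentially private. Since $\kappa<1/\gamma$, it suffices to choose $\gamma\in(\Delta/\varepsilon,c)$ and then take $b$ large. For $c=3\Delta/\varepsilon$, take $b=c$ and $\gamma=2b/3$, so that $\kappa=9/(10b)$. The claims about the mean and covariance follow from (i) and (ii).

For the last assertion, take $N=1$, $k=0$ and two adjacent databases with values $c$ and $c+\Delta$. Proposition \ref{prop:nec} forces $c\geq\Delta/(e^\varepsilon-1)$, which exceeds $r\Delta/\varepsilon$ for small $\varepsilon$.
\end{proof}

\noindent\textbf{Remark:} Consider any number of disjoint counts together with their sum, under addition or removal of a record, so that $\Delta=2$. Whenever all counts are at least $6/\varepsilon$, Corollary \ref{cor:layer} gives mean squared error at most $72/\varepsilon^2$ for each count and for the sum. The logarithmic penalty of \cite{Abowd} can therefore be avoided on all such databases.

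\medskip
\noindent\textbf{Remark:} We make no accuracy claim for this mechanism when $Q(d)\notin P_c$. In general, one cannot ask for the large entries to be unbiased regardless of the small ones. Suppose that the total is fixed, and that $d$ is joined by a chain of adjacencies to a database with a positive query value at which the mechanism is unbiased. Every zero entry of $Q(d)$ is then biased upwards. If there is such an entry, some nonzero entry must be biased downwards.

\medskip
When a lower bound on the entries is public, we can use the sharper part (iii) of the theorem.

\begin{corollary}\label{cor:floor}
Let $r\geq2$, and suppose that $Q$ takes values in $P_c$ with $c=r\Delta/\varepsilon$. There is an $\varepsilon$-differentially private $P$-valued mechanism such that, for every $d$,
\begin{equation}\label{eq:free}
\E[X_d]=Q(d),\qquad\Cov(X_d)\preceq2\Big(1+\frac2{r^2}\Big)^2\frac{\Delta^2}{\varepsilon^2}\,\Pi.
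\end{equation}
\end{corollary}
\begin{proof}
Choose units so that $\Delta/\varepsilon=1$, and let $b=1+2/r^2$. For $r\geq2$,
\[(b^2-2)r=-r+\frac4r+\frac4{r^3}\leq\frac12<2b.\]
This rearranges to $\frac1b+\frac b{r(r+b)}<1$. Hence $\frac1b+\kappa\leq1$ for some $\gamma<r$, and $X_d=Y_{Q(d)}$ has the required properties.
\end{proof}

For example, with $r=10$ the standard deviation of every linear statistic is at most $2\%$ above that of the projected Laplace mechanism, whatever $N$ and $A$ may be.

A lower bound can also be created by mixing the query with a public table. The release is then biased, but in a known way that can be removed exactly.

\begin{corollary}\label{cor:pad}
Let $Q:D\to P$ and $r\geq2$. Fix a positive $q^0\in P$ and $\theta\in(0,1)$ with $\theta\min_iq^0_i\geq(1-\theta)r\Delta/\varepsilon$. There is an $\varepsilon$-differentially private $P$-valued mechanism $\tilde X_d$ such that $X_d=(\tilde X_d-\theta q^0)/(1-\theta)$ satisfies \eqref{eq:free} for every $d\in D$.
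\end{corollary}
\begin{proof}
Apply Corollary \ref{cor:floor} to $(1-\theta)Q+\theta q^0$, which has sensitivity $(1-\theta)\Delta$.
\end{proof}

\noindent\textbf{Remark:} Suppose that $A$ is totally unimodular and $a$ is integral, as for hierarchies, network flows and two-way tables with integer margins. For $y\in P$, the polytope $P\cap\prod_i[\lfloor y_i\rfloor,\lceil y_i\rceil]$ has integral vertices, so $y$ is the mean of a random integral point of it. This is unbiased controlled rounding \cite{Cox}. Applied to the releases in Corollaries \ref{cor:layer} and \ref{cor:floor}, it gives integer tables in $P$ with the same mean and privacy. It adds at most $1/4$ to the variance of each entry.

\section{Boundary inflation and multiplicative mechanisms}
\label{sec:other}

Both results in this section depend on one calculation. For a nonempty face $\Phi$ of $P$, let $I(\Phi)$ be the set of coordinates that vanish on $\Phi$. The normal cone $\mathcal N_\Phi$ of $P$ at $\Phi$, taken within $V$, is generated by the vectors $-\Pi e_i$ with $i\in I(\Phi)$. It is orthogonal to $\Phi$ and has dimension $\dim V-\dim\Phi$.

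\begin{lemma}\label{lem:cone}
For each nonempty face $\Phi$, there are a nonempty family of sets $S\subseteq I(\Phi)$, each of size $\dim\mathcal N_\Phi$, and constants $\omega_S>0$ such that, for all $y\in\Phi$ and all positive $q\in P$,
\[\int_{\mathcal N_\Phi}e^{-\ip n{y-q}}\,dn=R_\Phi(q):=\sum_S\omega_S\prod_{i\in S}\frac1{q_i}.\]
\end{lemma}
\begin{proof}
For $i\in I(\Phi)$ we have $\ip{-\Pi e_i}{y-q}=q_i>0$. The cone is therefore pointed, and can be triangulated into simplicial cones spanned by subsets $S$ of its generators. On each of these, substitute $n=-\sum_{i\in S}t_i\Pi e_i$ and integrate over $t_i\geq0$. The constant $\omega_S$ is the Jacobian. When $\Phi=P$, the cone is $\{0\}$ and $R_\Phi=1$.
\end{proof}

\subsection{Bias and projected Gaussian mechanisms}

Let $\pi$ be the Euclidean projection from $H$ onto $P$, and let $\sigma>0$. For a positive $q\in P$, draw $X\in H$ with density proportional to $e^{-U(x)/\sigma^2}$, where
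\[U(x)=\tfrac12\|x-q\|_2^2-\tfrac12\|x-\pi(x)\|_2^2=\max_{y\in P}\Big(\ip{x-q}{y-q}-\tfrac12\|y-q\|_2^2\Big),\]
and release $\hat Y_q=\pi(X)$. The function $U$ is convex. It grows at least linearly because $q$ lies in the relative interior of $P$, so the density is well defined. It has the Gaussian form inside $P$ and is heavier outside. The boundary is thus inflated more than under ordinary projection.

\begin{theorem}\label{thm:gauss}
For every positive $q\in P$ and every $u\in\R^N$,
\begin{equation}\label{eq:subg}
\E\big[e^{\ip u{\hat Y_q-q}}\big]\leq e^{\sigma^2\|\Pi u\|_2^2/2}.
\end{equation}
In particular, $\E[\hat Y_q]=q$ and $\Cov(\hat Y_q)\preceq\sigma^2\Pi$. If $Q:D\to P$ is a positive query, then the $P$-valued mechanism $\hat Y_{Q(d)}$ satisfies $\rho$-zCDP with
\[\rho=\frac12\left(\frac{\Delta_2}\sigma+\frac{K_1}2\right)^2.\]
\end{theorem}
\begin{proof}
We first use a known argument for the gradient of a smooth log-density (see \cite{AC}). The gradient of $U$ on $H$ is $\pi(x)-q$, which is $1$-Lipschitz. For $u\in V$, it follows that
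\[-\frac{U(x)}{\sigma^2}+\ip u{\pi(x)-q}\leq-\frac{U(x-\sigma^2u)}{\sigma^2}+\frac{\sigma^2\|u\|_2^2}2.\]
Exponentiating and integrating over $H$ proves \eqref{eq:subg} for $u\in V$, and hence for all $u$. Expanding about $u=0$ gives the mean and the covariance bound.

The space $H$ is partitioned into the sets $\operatorname{relint}(\Phi)+\mathcal N_\Phi$. On each of these, $\pi(y+n)=y$ and $U(y+n)=\frac12\|y-q\|_2^2+\ip n{y-q}$. By Lemma \ref{lem:cone}, the density of $\hat Y_q$ on the face $\Phi$ is
\[\sigma^{2\dim\mathcal N_\Phi}\,R_\Phi(q)\,e^{-\|y-q\|_2^2/(2\sigma^2)},\]
up to a factor common to all faces.

Let $q=Q(d)$ and $q'=Q(d')$ with $d\sim d'$. At $y\in\operatorname{relint}(\Phi)$, the log-likelihood ratio is
\[\ell(y)=\frac{\ip{y-q}{q-q'}}{\sigma^2}+\log\frac{R_\Phi(q)}{R_\Phi(q')}+\text{constant}.\]
Evaluate this at $\hat Y_q$. By \eqref{eq:subg}, the first term is sub-Gaussian with parameter $\Delta_2/\sigma$. For every face, the second lies between $-\sum_i(\log(q_i/q_i'))_+$ and $\sum_i(\log(q_i'/q_i))_+$. This interval has length at most $K_1$, so by Hoeffding's lemma the centred term is sub-Gaussian with parameter $K_1/2$. Sub-Gaussian parameters add, by H\"older's inequality, and therefore
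\[\E\big[e^{s(\ell-\E[\ell])}\big]\leq e^{s^2\rho}\qquad\text{for all }s\in\R.\]
The two laws are mutually absolutely continuous, so $\E[e^{-\ell}]=1$. Taking $s=-1$ gives $\E[\ell]\leq\rho$, and hence $\E[e^{s\ell}]\leq e^{s(s+1)\rho}$ for $s>0$.
\end{proof}

\noindent\textbf{Remark:} The unconstrained Gaussian mechanism has $\rho=\frac12(\Delta_2/\sigma)^2$. The only extra cost here is the term $K_1/2$, which is at most $\Delta/(2c)$ if $Q$ takes values in $P_c$. Running the mechanism requires one draw from a log-concave density and one convex quadratic programme.

\subsection{Multiplicative mechanisms and conservation laws}

We now take $a=0$, so that $P$ is a cone defined by $k$ conservation laws. Following \cite{LeNy,MM}, we assume only a bound on relative changes. Every entry of the query may change at once, each by a factor of at most $e^K$.

\begin{theorem}\label{thm:mult}
Let $a=0$.
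\begin{enumerate}
\item[(i)] If $Q:D\to P$ is a positive query with $K_\infty\leq K$, and $\varepsilon>(2k+1)K$, then there is an $\varepsilon$-differentially private $P$-valued mechanism that is unbiased at every database.
\item[(ii)] Let $k\geq0$ and $0<\lambda<2k+1$. There is a matrix $A$ of rank $k$ with the following property. For every sufficiently small $K>0$, some positive query $Q:D\to P$ with $K_\infty\leq K$ has no $P$-valued mechanism that is $\lambda K$-differentially private and unbiased at every database.
\end{enumerate}
\end{theorem}
\begin{proof}
For positive vectors, write $\varrho(q,q')=\|\log q-\log q'\|_\infty$. If $q,q'\in P$ and $t=\varrho(q,q')>0$, consider the path
\begin{equation}\label{eq:path}
q(s)=\frac{e^s(q'-e^{-t}q)+e^{-s}(e^tq-q')}{e^t-e^{-t}},\qquad0\leq s\leq t.
\end{equation}
Both vectors in parentheses belong to $P$. So the path joins $q$ to $q'$ through positive vectors of $P$, and $|\frac d{ds}\log q_i(s)|\leq1$ for all $i$.

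(i) Let $\Omega=\{y\in P:\|y\|_1=1\}$. This is a polytope defined by $k+1$ independent equations. We claim that there are vertices $v_1,\dots,v_m$ of $\Omega$, not necessarily distinct, sets $J_j$ of size $k+1$ containing the support of $v_j$, and constants $\omega_j>0$ such that, for all positive $q\in P$,
\begin{equation}\label{eq:bary}
\frac q{\|q\|_1}=\sum_{j=1}^m\theta_j(q)v_j,\qquad
\theta_j(q)=\frac{\omega_j\prod_{i\in J_j}q_i}{\sum_l\omega_l\prod_{i\in J_l}q_i}.
\end{equation}
These are the coordinates of \cite{Warren}; we include a derivation. The claim is trivial if $\Omega$ is a point, and by homogeneity we may assume $q\in\Omega$. On the subspace parallel to $\Omega$, let $U(x)=\max_{y\in\Omega}\ip x{y-q}$. Its gradient is $v-q$ inside the normal cone of a vertex $v$. Since $\int e^{-U}\nabla U=0$, Lemma \ref{lem:cone} applied to $\Omega$ gives
\[\sum_vR_{\{v\}}(q)(v-q)=0.\]
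Each set $S$ occurring here has $N-k-1$ elements. Multiplying by $\prod_iq_i$, and taking the $J_j$ to be the complements of these sets, proves \eqref{eq:bary}.

Put $h_j(q)=\|q\|_1\theta_j(q)$, so that $q=\sum_jh_j(q)v_j$. Let $\nu_i=\sum_{l:\,i\in J_l}\theta_l(q)$. Then
\[\frac{\partial\log h_j}{\partial\log q_i}=\mathbf 1_{J_j}(i)-\Big(\nu_i-\frac{q_i}{\|q\|_1}\Big).\]
As $v_l\leq\mathbf 1_{J_l}$ entrywise, \eqref{eq:bary} shows that the terms in parentheses are nonnegative for positive $q\in P$. They sum to $k$. The absolute values of these derivatives therefore sum to at most $2k+1$, and integrating along \eqref{eq:path} gives
\[|\log h_j(q)-\log h_j(q')|\leq(2k+1)\varrho(q,q').\]
Let $b=(2k+1)K/\varepsilon<1$. Choose $j$ uniformly from $\{1,\dots,m\}$ and release
\[m(1-b^2)\,h_j(Q(d))\,e^{L_b}\,v_j\in P.\]
For each $j$, this is a function of the $\varepsilon$-differentially private quantity $\log h_j(Q(d))+L_b$. It is unbiased because $\E[e^{L_b}]=1/(1-b^2)$.

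(ii) Choose $n\geq2$ with $2k+1-2k/n>\lambda$. Consider a network of $k+1$ stages in series, each made up of $n$ parallel links. The $k$ equations state that every stage carries the same total flow, which we denote by $s(y)$. Thus $\dim V=(k+1)n-k$. Let $D$ be the set of positive vectors in $P$, let $q\sim q'$ when $\varrho(q,q')\leq K$, and let $Q$ be the identity.

A route $\xi\in\{0,1\}^N$ selects one link from each stage. Every $y\in P$ has the decomposition $y=\sum_\xi r_\xi(y)\xi$, where
\[r_\xi(y)=s(y)\prod_{i:\,\xi_i=1}\frac{y_i}{s(y)}\geq0,\qquad r_\xi(0)=0.\]
Suppose that unbiased $\lambda K$-differentially private $P$-valued mechanisms $X_q^K$ exist for a sequence $K\to0$. Put $h_\xi^K(q)=\E[r_\xi(X^K_q)]$, so that $\sum_\xi h^K_\xi(q)\xi=q$. Dividing \eqref{eq:path} into steps of length at most $K$, and arguing as in Proposition \ref{prop:nec}, we obtain
\[h_\xi^K(q)\leq e^{\lambda(\varrho(q,q')+K)}\,h_\xi^K(q').\]
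These functions are bounded by $s(q)$. Pass to a subsequence that converges on a countable dense subset of $D$, and extend the limit by continuity. This gives locally Lipschitz functions $h_\xi\geq0$ on $D$ with
\[\sum_\xi h_\xi(q)\xi=q,\qquad h_\xi(q)\leq e^{\lambda\varrho(q,q')}h_\xi(q').\]

By Rademacher's theorem, they are all differentiable at almost every $q$. At such a point, for every $v\in V$,
\[\sum_\xi(\partial_vh_\xi)\,\xi=v,\qquad|\partial_vh_\xi|\leq\lambda h_\xi(q)\max_i\frac{|v_i|}{q_i}.\]
Taking the trace of the first identity gives $\dim V=\sum_\xi\partial_\xi h_\xi$. Applying $s$ to it with $v=q$ gives $\sum_\xi\partial_qh_\xi=s(q)$. Since also $\sum_\xi h_\xi(q)=s(q)$,
\[\dim V=\frac{s(q)}2+\sum_\xi\partial_{\xi-q/2}h_\xi
\leq s(q)\left(\frac12+\lambda\max_{\xi,i}\Big|\frac{\xi_i}{q_i}-\frac12\Big|\right).\]
Let $q$ tend to the vector of ones. We obtain $(k+1)n-k\leq n(1+\lambda)/2$, that is, $\lambda\geq2k+1-2k/n$. This contradicts the choice of $n$.
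\end{proof}

\noindent\textbf{Remark:} For $k=0$, part (i) has the same condition $K<\varepsilon$ that was found for the log-Laplace mechanism in \cite{MM}. Each conservation law adds $2K$ in the worst case, in the limit of small $K$. This theorem concerns bias alone, and we do not bound the variance of the mechanism in (i).

\section{Conclusions and Discussion}
\label{sec:conc}

Bias cannot be eliminated at the boundary of the feasible set, but it need not extend far from it. For any system of linear equations, a mechanism can be private everywhere, always feasible, and exactly unbiased once all entries exceed a threshold arbitrarily close to $\Delta/\varepsilon$. If the entries are publicly known to be a few times larger, the covariance bound is close to that of the projected Laplace mechanism. None of the constants depends on the number of entries or on the equations. Restriction, boundary inflation and multiplicative noise all have unbiased versions under the respective positivity assumptions of Sections \ref{sec:laplace} and \ref{sec:other}.

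Several questions remain. By \eqref{eq:det}, the density \eqref{eq:mech} can be evaluated up to normalisation with one determinant, but we have not given an efficient sampler for general $A$, and our guarantees assume exact sampling. For sparse tables, it would be valuable to have a single mechanism that is unbiased on $P_c$ and has error $O(\Delta(\log N)/\varepsilon)$ in each entry on all of $P$. It would also be interesting to find analogues of Theorem \ref{thm:main} for constraints that are not polyhedral, such as positive semidefiniteness with prescribed linear statistics.

\begin{thebibliography}{99}

\bibitem{Abowd}
J. Abowd, R. Ashmead, R. Cumings-Menon, S. Garfinkel, D. Kifer, P. Leclerc, W. Sexton, A. Simpson, C. Task and P. Zhuravlev,
An uncertainty principle is a price of privacy-preserving microdata,
in \emph{Advances in Neural Information Processing Systems} \textbf{34} (2021), arXiv:2110.13239.

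\bibitem{TopDown}
J. Abowd et al.,
The 2020 Census Disclosure Avoidance System TopDown Algorithm,
\emph{Harvard Data Science Review}, Special Issue 2 (2022).

\bibitem{AC}
J. Altschuler and S. Chewi,
Shifted composition II: shift Harnack inequalities and curvature upper bounds,
arXiv:2401.00071.

\bibitem{BS}
M. Bun and T. Steinke,
Concentrated differential privacy: simplifications, extensions, and lower bounds,
in \emph{Theory of Cryptography} (2016), arXiv:1605.02065.

\bibitem{Cox}
L. H. Cox,
A constructive procedure for unbiased controlled rounding,
\emph{Journal of the American Statistical Association}, \textbf{82} (1987), 520--524.

\bibitem{DGGY}
P. Dharangutte, J. Gao, R. Gong and F.-Y. Yu,
Integer subspace differential privacy,
in \emph{Proceedings of AAAI} (2023), arXiv:2212.00936.

\bibitem{DY}
P. Diaconis and D. Ylvisaker,
Conjugate priors for exponential families,
\emph{Annals of Statistics}, \textbf{7} (1979), 269--281.

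\bibitem{DMNS}
C. Dwork, F. McSherry, K. Nissim and A. Smith,
Calibrating noise to sensitivity in private data analysis,
in \emph{Theory of Cryptography} (2006), 265--284.

\bibitem{DworkRoth}
C. Dwork and A. Roth,
The algorithmic foundations of differential privacy,
\emph{Foundations and Trends in Theoretical Computer Science}, \textbf{9} (2014), 211--407.

\bibitem{GGY}
J. Gao, R. Gong and F.-Y. Yu,
Subspace differential privacy,
in \emph{Proceedings of AAAI} (2022), arXiv:2108.11527.

\bibitem{Gohari}
P. Gohari, B. Wu, C. Hawkins, M. Hale and U. Topcu,
Differential privacy on the unit simplex via the Dirichlet mechanism,
\emph{IEEE Transactions on Information Forensics and Security}, \textbf{16} (2021), 2326--2340.

\bibitem{GR}
L. Goldstein and G. Reinert,
Stein's method and the zero bias transformation with application to simple random sampling,
\emph{Annals of Applied Probability}, \textbf{7} (1997), 935--952.

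\bibitem{GongMeng}
R. Gong and X.-L. Meng,
Congenial differential privacy under mandated disclosure,
in \emph{Proceedings of the ACM-IMS Foundations of Data Science Conference} (2020), arXiv:2008.10202.

\bibitem{LeNy}
J. Le Ny and G. J. Pappas,
Privacy-preserving release of aggregate dynamic models,
in \emph{Proceedings of HiCoNS} (2013).

\bibitem{Liu}
F. Liu,
Statistical properties of sanitized results from differentially private Laplace mechanism with bounding constraints,
arXiv:1607.08554.

\bibitem{MM}
A. McGlinchey and O. Mason,
Observations on the bias of nonnegative mechanisms for differential privacy,
\emph{Foundations of Data Science}, \textbf{2} (2020).

\bibitem{NPS}
R. Niazadeh, R. Paes Leme and J. Schneider,
Combinatorial Bernoulli factories: matchings, flows, and other polytopes,
in \emph{Proceedings of STOC} (2021).

\bibitem{RanVal}
A. Rantzer and M. E. Valcher,
A tutorial on positive systems and large scale control,
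in \emph{Proceedings of the IEEE Conference on Decision and Control} (2018).

\bibitem{Sampford}
M. R. Sampford,
On sampling without replacement with unequal probabilities of selection,
\emph{Biometrika}, \textbf{54} (1967), 499--513.

\bibitem{Warren}
J. Warren,
Barycentric coordinates for convex polytopes,
\emph{Advances in Computational Mathematics}, \textbf{6} (1996), 97--108.

\bibitem{Zhu}
K. Zhu, P. Van Hentenryck and F. Fioretto,
Bias and variance of post-processing in differential privacy,
in \emph{Proceedings of AAAI} (2021), arXiv:2010.04327.

\end{thebibliography}
\end{document}
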